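# Dense singularities in optimal switching among three Brownian motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several Brownian motions, each on a compact interval, can be run or frozen at will, and a payoff is collected when the switched process reaches the boundary of the resulting box. For two motions and strongly concave boundary data, Mandelbaum, Shepp and Vanderbei showed that the value function is $C^2$ off finitely many line segments. We show that no such description is possible for three motions. There is a strictly concave polynomial payoff for which a second derivative of the value function jumps across a family of planes that is dense in an open subset of the box. An open piece of one switching surface is Lipschitz but nowhere $C^1$. Both properties survive every sufficiently small $C^2$ perturbation of the payoff. For concave $C^2$ payoffs the value function is always locally $C^{1,1}$, so in general this regularity cannot be improved to $C^2$, even after removing a closed nowhere dense set.

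## 1. Introduction

Let $B^1,\dots,B^d$ be independent Brownian motions, each absorbed at the endpoints of a compact interval, with the usual filtrations $\mathcal F^i$. Let $D$ be the product of the intervals and $D^\circ$ its interior. A *switching strategy* is a family $T(t)=(T_1(t),\dots,T_d(t))$ of nonnegative, nondecreasing random times with

$$\sum_iT_i(t)=t,\qquad \{T_1(t)\le s_1,\dots,T_d(t)\le s_d\}\in\mathcal F^1_{s_1}\vee\dots\vee\mathcal F^d_{s_d}.$$

The switched process $X^T$ has coordinates $B^i(T_i(t))$, and $\tau$ is its hitting time of $\partial D$. For a continuous payoff $f$, the value function is

$$v(\xi)=\sup_T\mathbf E_\xi f(X^T(\tau)).\tag{1.1}$$

The associated Dirichlet problem is

$$\max_i\frac{\partial^2v}{\partial\xi_i^2}=0\ \text{ in }D^\circ,\qquad v=f\ \text{ on }\partial D.\tag{1.2}$$

Mandelbaum, Shepp and Vanderbei [11] solved the case $d=2$ for data that are $C^2$ and strictly concave on each face. Their solution is assembled from finitely many *sweeps*, each built around a switching curve by smooth fit, together with linear interpolations and at most one indifference rectangle. Second derivatives can jump, but only across a finite union of segments, which they call a maze. Cairoli and Dalang [6] treated two random walks with arbitrary data. Vanderbei [14] found explicit solutions for any $d$ and two special classes of payoffs. These results suggest a question.

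**Problem.** For $d\ge3$ and smooth, strictly concave data, is $v$ piecewise $C^2$? Is it at least $C^2$ on a dense open set?

We show that the answer is no. The failure occurs for $d=3$ and for an open set of payoffs, including polynomials.

The closest equations behave differently. Uniformly elliptic Bellman equations with constant coefficients have $C^2$ solutions by the Evans–Krylov theorem; see [9] for limits on further regularity. If motion in every direction is allowed, $v$ becomes the concave envelope of the boundary data [12]. For polynomial data on a box this envelope is semialgebraic, and hence analytic on a dense open set. Interior $C^{1,1}$ estimates for degenerate equations with rotational symmetry are proved in [15].

The idea that a singularity is inherited by every state that can reach it is known in discrete time. See Carroll and Kimball [7], and especially Christensen and Fischer [8], who obtain a dense set of kinks in optimal stopping of random walks. Designing a payoff to produce a prescribed optimal map goes back to Boldrin and Montrucchio [4], and Araujo [1] gave smooth dynamic programs whose value is not three times differentiable. In those problems the discrete dynamics are part of the model. Equation (1.2) has no jumps, running reward or coefficients to choose. Our contribution is to show that concave boundary data alone can create such dynamics, and can do so stably.

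## 2. The main results

All proofs are in Section 3. A function is *separately concave* if it is concave in each variable. We first record what does hold in every dimension. The proof adapts the automorphism argument of Bedford and Taylor [3] and uses separate concavity as in [2].

**Proposition 1.** *Let $f\in C^2(D)$ be separately concave on each face. Then $v\in C(D)\cap C^{1,1}_{\rm loc}(D^\circ)$, and $v$ is the only function in this class that satisfies (1.2), the equation holding almost everywhere.*

For $d=3$ we write the coordinates as $(x,y,z)$. Subscripts that are variables denote partial derivatives.

**Theorem 2.** *Let $d=3$. There are a positive polynomial $f_0$ with negative definite Hessian on $D$, a number $\eta>0$ and an open box $O\subset D$ such that the following hold whenever $\|f-f_0\|_{C^2(D)}<\eta$.*

*(i) There is a countable set $Z$, dense in the projection of $O$ on the $z$ axis, such that at every point of $O$ with $z\in Z$ the left and right $z$ derivatives of $v_z$ exist and differ. In particular, $v$ is not $C^2$ on any open subset of $O$.*

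*(ii) Some open subset of $D$ is divided in two by a Lipschitz graph $y=\alpha(x,z)$. Above the graph, $v$ is affine in $y$ and strictly concave in each of $x$ and $z$. Below it, $v$ is affine in $x$ and strictly concave in each of $y$ and $z$. The function $\alpha$ is not $C^1$ on any open subset of its domain.*

**Corollary 3.** *For every $d\ge3$, some positive, strictly concave polynomial payoff has a value function that is nowhere $C^2$ in a nonempty open subset of $D$.*

**Remarks.** (i) By [11], three is the least dimension in which this can happen. Moreover, the switching curves of [11] are $C^1$ when the data have negative second derivatives.

(ii) The box $O$ is thin, and $f_0$ is obtained by approximation. We make no claim about all of $D$ or about the degree of $f_0$.

### 2.1. The example

The coordinates can be rescaled (Lemma 4), so we take

$$D=[-3,3]\times[-H,H]\times[-1,1],\qquad p=\frac{H-3}{H-1},$$

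with $p>0$ small. The faces $x=3$, $y=H$ and $z=-1$ are called east, north and the floor.

The *skeleton* consists of the square $[-1,1]^2\times\{0\}$, the three segments

$$\{-1\}\times[-1,H]\times\{0\},\qquad[-1,3]\times\{1\}\times\{0\},\qquad\{(-1,3)\}\times[-1,0],$$

and their images under $\xi\mapsto-\xi$. In the plane $z=0$ we see a square with four arms. This is the most interesting case of [11], known in the theory of separate convexity as Tartar's configuration [13]. The two remaining segments join the north arm to the floor and the south arm to the ceiling. The skeleton meets each face in one point.

The construction has two halves, labeled $+$ and $-$. Formulas for the second half are written in the reflected coordinates $-\xi$. They then look the same as those for the first half, and we usually omit the label. We put $s=x+1$ and use $(s,y,z)$ as arguments.

Fix smooth maps $G_\pm:\mathbb R\to\mathbb R$ with $\frac14\le G_\pm'\le2$, and with $G_\pm'=\frac12$ outside a bounded set, such that:

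- $G_+(t)-t$ has exactly the zeros $-6,0,4$, all simple, and $G_+(t)=3t/2$ on $[-2,2]$;
- $G_-(t)-t$ has exactly the zero $4$, which is simple, and $G_-(t)=t+1$ on $[-2,0]$.

For small $\delta>0$, put $b(z)=\delta G^{-1}(z/\delta)$ and $\chi(z)=\int_0^z(t+b(t))\,dt$. Then $\frac32\le\chi''\le5$. Near the points where the skeleton meets the north face, the east face and the floor, the model data are

$$\begin{aligned}f^N(s,z)&=-\tfrac12s^2-2sz-\chi(z),\\ f^E(y,z)&=-\tfrac12(y-1)^2-\tfrac12kz^2,\\ f^F(s,y)&=s-\tfrac12s^2-\tfrac12(y-3)^2,\end{aligned}\tag{2.1}$$

where $k$ is large. Elsewhere the payoff will be very low. Adding $2xz$ and a constant, which changes nothing essential, will make it concave and positive.

**Remark.** The following picture is heuristic and is not used in the proofs. At each small height $z$ there is an indifference rectangle. A process leaving it along the north arm may gamble on the floor by running the third motion. If it misses the floor, it climbs a switching curve to a height $g_+(z)\approx\max\{z,\delta G_+(z/\delta)\}$, and may then return to the rectangle at that height. The south arm lowers the height in the same way. The gamble on the floor becomes worthwhile at a height near $0$, and $v_{zz}$ jumps there. This jump is inherited by every height from which the two maps lead to it, and such heights are dense in an interval.

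## 3. Proofs

### 3.1. The value function

**Lemma 4.** *The function $v$ is the smallest bounded, separately concave function on $D^\circ$ whose lower limit at each boundary point is at least $f$.*

**Proof.** Let $h$ be any such function. It is locally Lipschitz. By multiparameter optional sampling [10], the coordinates of $X^T$ and their pairwise products are continuous martingales, so the covariations vanish. Itô's formula, applied to mollifications of $h$, shows that $h(X^T)$ is a supermartingale up to the exit time from any compact subset of $D^\circ$. Fatou's lemma gives $v\le h$.

Let $w\le v$ be the supremum in (1.1) over strategies with a bounded number of runs, each of which moves one coordinate until it leaves an interval. Prefixing a run shows that $w$ is separately concave. Running the coordinate nearest the boundary until absorption shows that the lower limits of $w$ are at least $f$. Hence $v\le w$. □

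In particular, the problem is invariant under rescaling of the coordinates, and adding a multilinear function to $f$ adds it to $v$.

**Proof of Proposition 1.** Take $D=[-1,1]^d$. For large $A$, Lemma 4 gives $v(\xi)\le f(-1,\xi_2,\dots,\xi_d)+A(1+\xi_1)$, and similarly for the other faces. So $v$ is continuous on $D$.

For small $h\in\mathbb R^d$, put

$$w^h(\xi)=\prod_i(1+h_i\xi_i)\;w\Big(\Big(\frac{\xi_i+h_i}{1+h_i\xi_i}\Big)_{i\le d}\Big).$$

This operation preserves separate concavity, and the change of variables preserves $D$ and $\partial D$. Since $f^h+f^{-h}\ge2f-C|h|^2$, Lemma 4 gives $v^h+v^{-h}\ge2v-C|h|^2$. As $v$ is locally Lipschitz, it follows that locally

$$v(\xi+e)+v(\xi-e)\ge2v(\xi)-C'|e|^2,\qquad e_i=h_i(1-\xi_i^2).$$

The Hessians of the mollifications of $v$ are therefore locally bounded below. Their diagonal entries are nonpositive, so they are locally bounded, and $v\in C^{1,1}_{\rm loc}$.

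Suppose that $v$ has a second-order Taylor polynomial $q$ at $\xi_0$ whose pure second derivatives are all negative. For small $\kappa$ and then small $r$, replace $v$ in the ball $|\xi-\xi_0|<r$ by $\min\{v,\,q+\kappa|\xi-\xi_0|^2-\kappa r^2/2\}$. This contradicts Lemma 4, so (1.2) holds almost everywhere.

Any other solution $w$ in the class is separately concave, so $w\ge v$. If $w-v+\kappa|\xi|^2$ had an interior maximum, Bony's maximum principle [5] would give a set of positive measure on which its Hessian is at most $\kappa I$. All pure second derivatives of $w$ would be negative there, which is impossible. Letting $\kappa\downarrow0$ gives $w\le v$. □

**Proof of Corollary 3, given Theorem 2.** Let $v_0$ be the value function of $f_0$. Denote the extra coordinates by $t\in[-1,1]^{d-3}$ and take $f=f_0+A(d-|t|^2)$, with $A>0$ and $A\ge4\max(f_0-v_0)$. Freezing $t$ gives $v\ge v_0+A(d-|t|^2)$. The function

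$$v_0+A(d-|t|^2)+A(|t|-\tfrac12)_+^2$$

is separately concave and dominates $f$ on the boundary. Thus $v=v_0+A(d-|t|^2)$ for $|t|\le\frac12$. □

### 3.2. Two coupled sweeps

From now on $f^N,f^E,f^F$ are any $C^2$ functions within $\delta^3$ of (2.1) in $C^2$ norm, on fixed neighborhoods of the three points.

The constants $c,C>0$ depend only on $G_\pm$. The parameters are chosen in this order:

1. $k$ and $K\ge1$, in Lemma 6;
2. $p$, so that $\varepsilon=Kp$ is sufficiently small;
3. a large number $R$;
4. a small $\delta$.

The notations $o(1)$ and $O(\delta)$ refer to $\delta\to0$ with the other parameters fixed. The notation $O(\varepsilon)$ means a quantity bounded by $C\varepsilon$. Statements about second derivatives hold almost everywhere.

On $\Omega=\{|s|\le\frac52R\delta,\ |z|\le R\delta\}$ we use the norm

$$\|w\|=\delta^{-2}|w(0)|+\delta^{-1}|\nabla w(0)|+\operatorname{Lip}(\nabla w).$$

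The letter $\theta$ denotes any function with $|\theta(0)|\le C\varepsilon\delta$ and $\operatorname{Lip}\theta\le C\varepsilon$. The operators

$$L_Ew=w+(4-s)w_s,\qquad L_Fw=w-(1+z)w_z$$

extrapolate $w$ linearly to the east face and to the floor.

For $e$ near $0$, consider three affine functions of $y$.

- The line through $(3,e)$ tangent to $f^E(\cdot,z)$ near $y=1$. Its value at $y=1$ is $\mathcal K(e,z)$.
- The line through $(1,e)$ tangent to $f^F(s,\cdot)$ near $y=3$. Its value at $y=3$ is $\mathcal H(e,s)$.
- The line through $(H,e)$ tangent to $f^F(s,\cdot)$ near $y=3$. Its value at $y=3$ is $\bar{\mathcal H}(e,s)$.

For example, $\mathcal K=e+2\max_y(f^E-e)/(3-y)$, the maximum being local and nondegenerate. So these three functions are $C^2$ and the contact points are $C^1$, with bounds independent of $\delta$. At the origin, up to $O(\delta^3)$, the functions and their first derivatives vanish, except that $\mathcal H_s=\bar{\mathcal H}_s=1$.

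As $e$ increases, each contact point moves away from the point where $e$ is prescribed, at a rate bounded below. The $e$ derivative of each line vanishes at its contact point.

**Lemma 5.** *Suppose $\|w\|$ is bounded independently of $\delta$, and put*

$$I(s,z)=\int_0^z\frac{\mathcal H(L_Fw(s,t),s)}{(1+t)^2}\,dt,\qquad J(s,z)=\int_0^s\frac{\mathcal K(L_Ew(t,z),z)}{(4-t)^2}\,dt.$$

*Then $\|I-sz\|=o(1)$ and $\|J\|=o(1)$. The first assertion also holds with $\bar{\mathcal H}$ in place of $\mathcal H$.*

**Proof.** By approximation we may take $w$ smooth. The function $e=L_Fw$ is $O(\delta)$ and has bounded gradient. Hence the same is true of $\mathcal H_e(e,s)$. Direct differentiation gives the required bounds at the origin, as well as $I_{zz}=O(\delta)$ and $I_{sz}=1+O(\delta)$.

In $I_{ss}$, every term of the integrand is bounded except

$$\frac{\mathcal H_e\,e_{ss}}{(1+t)^2}=-\mathcal H_e\,\partial_t\Big(\frac{w_{ss}}{1+t}\Big).$$

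Integrating this term by parts shows that $I_{ss}=O(\delta)$. The other cases are the same. □

**Lemma 6.** *For suitable $k$ and $K$ there is a function $\Phi$, bilinear in $(x,y)$, whose coefficients are functions of $z\in[-R\delta,R\delta]$ with norm at most $CK$. In each half there are also functions $P,Q$ on $\Omega$, decreasing bi-Lipschitz functions $\zeta(s)$ and $a(z)$, and a Lipschitz function $\alpha_0(z)$. They have the following properties.*

*(a) $\|P\|\le K$, $\|Q\|\le C$, $P_{zz}\le-1$ and $Q_{ss}\le-\frac14$. Also $\Phi_{zz}\le-1$ within distance $O(\delta)$ of the square and of the east and west arms.*

*(b) $Q=pP+(1-p)f^N$ for $z\ge\zeta(s)$, and $L_FQ=\mathcal H(L_FP,s)$ for $z\le\zeta(s)$.*

*(c) $P=\Phi(s,1,z)$ for $s\le a(z)$, and $L_EP=\mathcal K(L_EQ,z)$ for $s\ge a(z)$.*

*(d) $\Phi(\cdot,3,z)$ is the tangent to $Q(\cdot,z)$ at $a(z)$, and $\Phi(4,\cdot,z)$ is the tangent to $f^E(\cdot,z)$ at $\alpha_0(z)$.*

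*(e) The map $g(z)=z\vee\zeta(a(z))$ has the form $g(z)=z\vee\delta G\big((z+\theta(z))/\delta\big)$.*

**Proof.** Start with a pair $P_\pm$ satisfying $\|P_\pm\|\le K$. We construct a new pair and then find a fixed point.

*Step 1: from $P$ to $Q$.* Form $I$ from $w=P$, and put

$$W=\frac{pP+(1-p)f^N}{1+z}+I.$$

By Lemma 5, $\|W+\frac12s^2+sz+\chi(z)\|=O(\varepsilon)$. Since $|\chi'(z)-3z|\le C\delta$ and $R$ is large, $W(s,\cdot)$ has a unique maximizer $\zeta(s)$, and $|\zeta|\le0.9R\delta$. Define

$$Q(s,z)=(1+z)\big[W(s,z\vee\zeta(s))-I(s,z)\big].\tag{3.1}$$

Then (b) holds. Because $W_z(s,\zeta(s))=0$, the gradient of $W(s,z\vee\zeta(s))$ is $\nabla W$ evaluated at $(s,z\vee\zeta(s))$. It follows that $\|Q\|\le C$ and

$$s+\zeta+b(\zeta)=\theta(s),\qquad Q_s=-s-z-(z\vee\zeta(s))+\theta(s,z).\tag{3.2}$$

Thus $-\zeta'=1/\chi''(\zeta)+O(\varepsilon)$, $Q_{ss}\le-\frac14$ and $Q_{sz}\le-\frac12$. Also $\mp Q_s\ge R\delta/4$ at $s=\pm\frac52R\delta$.

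*Step 2: from $Q_\pm$ to $\Phi$.* Let $Y_1,\dots,Y_4$ be the values of a bilinear function at

$$(x,y)=(-1,3),\ (3,1),\ (1,-3),\ (-3,-1).$$

Each corner of the square is the midpoint of one of these points and an adjacent corner. So each corner value is an average of the $Y_j$, with weights $\frac8{15},\frac4{15},\frac2{15},\frac1{15}$ in cyclic order. In particular $Y$ parametrizes the bilinear functions.

The four tangency conditions in (d) read

$$Y_j=\max_t\,[Q_j(t,z)-\sigma_j(Y)t].\tag{3.3}$$

Here $t$ is the displacement across the $j$th arm, $Q_j$ is the relevant $Q$ or $f^E$, and the slope $\sigma_j$ is linear in $Y$. For $|Y|\le\delta^{3/2}$, the maximizers $t_j$ are interior and $O(\delta)$, and the maxima are $O(\delta^2)$. So the right side of (3.3) is a contraction of this ball. Its fixed point is $C^1$ in $z$, with

$$Y_j'=(Q_j)_z(t_j,z)-\sigma_j(Y')t_j.$$

Hence $Y'=O(\delta)$. The first-order conditions then give $|t_j(0)|\le C\delta$ and $\operatorname{Lip}t_j\le C$. Consequently

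$$\|Y_1\|,\ \|Y_3\|\le C,\qquad\|Y_j+\tfrac12kz^2\|=o(1)\quad(j=2,4).$$

The constant $C$ does not depend on $k$, and $Y_2,Y_4$ have total weight at least $\frac13$ at each corner. Fix $k\ge3$ so large that $\Phi_{zz}\le-2$ at the four corners. Since $\Phi_{zz}$ is bilinear, the last assertion of (a) follows. The contact point $a(z)$ solves $Q_s(a,z)=\Phi_s(a,3,z)$, so by (3.2) it is decreasing and bi-Lipschitz.

*Step 3: the new $P$.* Form $J$ from $w=Q$, and put

$$\Xi=\frac{\Phi(s,1,z)}{4-s}-J,\qquad\tilde P(s,z)=(4-s)\big[\Xi(s\wedge a(z),z)+J(s,z)\big].$$

Then $\tilde P$ satisfies (c). At $s=a(z)$, property (d) gives $L_EQ=\Phi(4,3,z)$, and hence $\mathcal K(L_EQ,z)=\Phi(4,1,z)$. This says that $\Xi_s=0$ there. As in Step 1, $\tilde P$ is $C^{1,1}$, and Lemma 5 gives

$$\|\tilde P-\Phi(0,1,z)\|=o(1).$$

So $\tilde P_{zz}\le-1$ and $\|\tilde P\|\le C(1+k)$. We take this last bound as $K$.

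The set $\{\|P_\pm\|\le K\}$ is convex and compact in $C^1(\Omega)^2$, and on it uniform convergence implies $C^1$ convergence. The formulas above therefore define a continuous map of this set into itself. Schauder's theorem gives a fixed point, which satisfies (a)–(d).

For (e), put $z'=\zeta(a(z))$. The two relations (3.2) give $z'+b(z')=z+g(z)+\theta(z)$. If $z'>z$, then $b(g(z))=z+\theta(z)$. If $z'\le z$, monotonicity gives $b(z)\ge z+\theta(z)$. These two cases are (e). □

### 3.3. Verification

Let $U$ be affine in $y$, equal to $P$ at $y=1$ and to $Q$ at $y=3$. For $z\ge\zeta(s)$, it equals $f^N$ at $y=H$. By (c) and (d),

$$U=\Phi\quad\text{and}\quad\nabla U=\nabla\Phi\qquad\text{on }s=a(z).\tag{3.4}$$

We need one more sweep, between the floor and the north face. Form $\bar I$ from $\bar{\mathcal H}$ and $w=f^N$. Define $\bar W$ and $\bar Q$ as in Step 1, with $\bar I$ in place of $I$ and with the same $\zeta$.

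At $z=\zeta(s)$, the line $L_FU$ is tangent to $f^F(s,\cdot)$ and passes through $(H,L_Ff^N)$. Hence $\bar W_z=0$ there, and $\|\bar Q-Q\|=o(1)$. Let $\bar U$ be affine in $y$, equal to $\bar Q$ at $3$ and to $f^N$ at $H$. Then $\bar U=U$ for $z\ge\zeta(s)$.

Let $\alpha,\beta,\bar\beta$, functions on $\Omega$, be the contact points of the three tangent lines with $e=L_EQ$, $L_FP$, $L_Ff^N$, respectively. By construction,

$$\begin{aligned}&L_EU\text{ is tangent to }f^E\text{ at }y=\alpha,\text{ where }U_{ss}=0,&&\text{if }s\ge a(z);\\&L_FU\text{ is tangent to }f^F\text{ at }y=\beta,\text{ where }U_{zz}=0,&&\text{if }z\le\zeta(s);\\&L_F\bar U\text{ is tangent to }f^F\text{ at }y=\bar\beta,\text{ where }\bar U_{zz}=0,&&\text{if }z\le\zeta(s).\end{aligned}\tag{3.5}$$

The second derivatives vanish because $(L_EU)_s=(4-s)U_{ss}$ and $(L_FU)_z=-(1+z)U_{zz}$. These are the smooth fit conditions of [11].

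We have $\alpha(a(z),z)=\alpha_0(z)$, and $\beta=\bar\beta$ on $z=\zeta(s)$. By (a) and (2.1),

$$\alpha_s,\ \beta_z,\ -\bar\beta_z\ge c_1,\qquad|\alpha-1|+|\beta-3|+|\bar\beta-3|\le C_1(\delta+|s|+|z|),\tag{3.6}$$

with $c_1,C_1>0$ independent of $R$ and $\delta$. Put

$$y_0=\begin{cases}1,&s<a(z),\\\alpha,&s\ge a(z),\end{cases}\qquad y_1=\begin{cases}\beta,&z<\zeta(s),\\H,&z\ge\zeta(s).\end{cases}$$

In each half, for $y\ge0$, define a function $u$ near the skeleton as follows.

1. $u=\Phi$ if $s\le a(z)$ and $y\le1$, or if $s\ge a(z)$ and $y\le\alpha_0(z)$.
2. $u=U$ for $y_0\le y\le y_1$.
3. $u=\bar U$ for $z\le\zeta(s)$ and $y\ge\bar\beta$.
4. For $s\ge a(z)$, $u$ is affine on the $x$ segment from $(s,\alpha,z)$ to the east face, where it equals $f^E$.
5. For $z\le\zeta(s)$, $u$ is affine on the $z$ segments from $(s,\beta,z)$ and from $(s,\bar\beta,z)$ to the floor, where it equals $f^F$.

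We shall identify $u$ with $v$ on a compact set $\Sigma$. Let

$$\Delta=\{(s,z):|z|\le5\delta,\ a(z)\le s\le a(-5\delta)\}.$$

For each $|z|\le5\delta$, the set $\Sigma$ contains the closed rectangle bounded by $s=a(z)$, $y=\alpha_0(z)$ and the corresponding lines of the other half. The rest of $\Sigma$ consists, in each half and for each $(s,z)\in\Delta$, of:

- the $y$ segment $[y_0,y_1]$;
- the $x$ segment from its lower end to the east face;
- if $z\le\zeta(s)$, the $z$ segment from $(s,\beta,z)$ to the floor.

Let $N(r)$ be the closed $r$-neighborhood of the skeleton in $D$, in the maximum norm. By (3.2) and (3.6), $\Sigma\subset N(\rho)$ with $\rho=C_2\delta$, where $C_2$ does not depend on $R$. By the lower bounds in (3.6), we can now fix $R$ so large that rules 1–5 define $u$ on all of $N(3\rho)$.

**Lemma 7.** *The function $u$ is continuous and separately concave on $N(3\rho)$, and it dominates $f^N,f^E,f^F$ on the respective faces.*

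**Proof.** Continuity and the boundary inequalities follow from the definition, (3.4) and (d). We check concavity piece by piece.

In piece 1, use (a). In piece 2, $U_{ss}$ vanishes at $y_0$ and is negative at $y=3$. Also $U_{zz}$ is negative within $O(\delta)$ of $y=1$ and nonpositive at $y_1$. Both are affine in $y$, so both are nonpositive on $[y_0,y_1]$. In piece 3, $\bar U_{zz}$ vanishes at $\bar\beta$ and is negative at $H$. Also $\bar U_{ss}$ is negative at $H$ and within $O(\delta)$ of $3$.

In piece 5, let $\hat z(s,y)$ be the top of the segment. It is Lipschitz by (3.6). Write $V$ for $U$ or $\bar U$, as appropriate, and put $\Gamma=(V-f^F)/(1+z)$. Then

$$u=f^F+(1+z)\,\Gamma(s,y,\hat z(s,y)),\qquad\Gamma_z=-\frac{L_FV-f^F}{(1+z)^2}=O(|z-\hat z|^2),$$

the estimate following from (3.5) for $z\le\zeta(s)$. Near a point with $\hat z<\zeta(s)$, freezing $\hat z$ at its value $\hat z_0$ there therefore changes $u$ only at third order. The frozen function is

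$$\lambda V(s,y,\hat z_0)+(1-\lambda)f^F(s,y),\qquad\lambda=\frac{1+z}{1+\hat z_0}\in[0,1],\tag{3.7}$$

and it is separately concave. Formula (3.7) also shows that $\nabla u$ is Lipschitz and agrees with $\nabla V$ at the top of each segment. Where $\hat z=\zeta(s)$, the two choices of $V$ give the same gradient.

Piece 4 is treated in the same way, with $(U-f^E)/(4-s)$ in place of $\Gamma$. On $y=\alpha_0(z)$ its gradient equals $\nabla\Phi$, by (3.4) and (d).

Thus $u$ is locally $C^{1,1}$, with nonpositive pure second derivatives, except on $\{y=1,\ s\le a(z)\}$ in each half. There $U=\Phi$, while $Q\le\Phi(s,3,z)$ by (d). So $U_y\le\Phi_y$, and the corner in the $y$ direction is concave. □

We now define the payoff. Add $2xz$ to each of the six model functions (2.1). Each then has a negative definite diagonal Hessian in the plane of its face. Extend it to $D$ by adding $A_0t-t^2$, where $t$ is the distance from that face. For $A_0$ large, independent of $\delta$, each extension is the smallest of the six near the point where the skeleton meets its face. A regularized minimum of the six is therefore a smooth function $F$, with negative definite Hessian on $D$, that equals the model data plus $2xz$ on the faces near these points.

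The set $N(\rho)\cap\partial D$ consists of six squares, each interior to its face. Its convex hull meets $\partial D$ in nothing else. Hence there is a smooth convex $\omega\ge0$ that vanishes on these squares and has a positive lower bound on $\partial D\setminus N(2\rho)$. Put

$$f_1=F-A_2\omega+A_3,$$

where $A_2$ is chosen below and $A_3$ makes $f_1$ positive.

Let $f$ be any payoff with $\|f-f_1\|_{C^2(D)}<\delta^3$. Apply the construction above to the restrictions of $f+A_2\omega-A_3-2xz$, which are within $\delta^3$ of (2.1).

**Lemma 8.** *If $A_2$ is large, then $v=u+A_3+2xz$ on $\Sigma$.*

**Proof.** Subtract $A_3+2xz$ from $f$ and $v$. Then $f\le u$ on $N(3\rho)\cap\partial D$, with equality on $\Sigma\cap\partial D$.

Write $[t]=(t-2\rho)_+$. Let $\varphi$ be the sum of

$$[-1-x]\,[y+1]+[x+1]\,[y-1]+[-z]\big([\,|x+1|\,]+[\,|y-3|\,]\big)$$

and its reflection. It is nonnegative and separately convex, and its zero set in $D$ is $N(2\rho)$.

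We have $|u|<1$. Choose $A_1$ so that $1-A_1\varphi<-1$ outside $N(5\rho/2)$, and then $A_2$ so that $f\le1-A_1\varphi$ on $\partial D$. Consider the function equal to $\min\{u,1-A_1\varphi\}$ on $N(3\rho)$ and to $1-A_1\varphi$ elsewhere. It is continuous and separately concave, and it dominates $f$ on $\partial D$. By Lemma 4, $v\le u$ on $N(2\rho)$.

For the reverse inequality, we claim that every point of $\Sigma\cap D^\circ$ is interior to an axis-parallel segment in $\Sigma$ along which the second derivative of $u$ at that point is zero. This is clear at interior points of the segments defining $\Sigma$. It is also clear on the rectangles, each of whose corners is interior to an arm. The top of a $z$ segment with $z=\zeta(s)$ is interior to a $y$ segment. Two cases remain.

At $(s,\alpha,z)$ with $s>a(z)$, use the $x$ direction. On one side lies the $x$ segment. By (3.6), the other side lies in neighboring $y$ segments, where $U_{ss}\to0$ by (3.5).

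At $(s,\beta,z)$ with $z<\zeta(s)$, use the $z$ direction in the same way. The neighboring $y$ segments belong to $\Sigma$ because $a$ decreases and, by (e),

$$\zeta(s)\le\zeta(a(5\delta))\le g(5\delta)=5\delta.$$

The claim is proved. Since $v$ is continuous and separately concave, $u-v+\kappa|\xi|^2$ can attain its maximum over $\Sigma$ only on $\partial D$, where $u=v$. Letting $\kappa\downarrow0$ gives $u\le v$ on $\Sigma$. □

### 3.4. Propagation of the jumps

Call $z$ *active* if $g(z)>z$. In each half put

$$w(z)=\Phi_{zz}(a(z),\alpha_0(z),z),\qquad m(z)=\Phi_{zz}\big(a(z),\beta(a(z),z),z\big).$$

These are bounded measurable functions. The next lemma relates them exactly.

**Lemma 9.** *The function $\Phi_{zz}(4,\alpha_0(z),z)$ has a continuous version. There are continuous functions $\Psi^0(z,t)$ and $\Psi^1(z,t)$, defined for $|t|\le CK$ and for $z$ in the closures of the inactive and active sets respectively, such that*

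$$m(z)=\Psi^i\big(z,w(g(z))\big)$$

*almost everywhere on the respective set. They satisfy $cp\le\Psi^i_t\le Cp$ and*

$$\Psi^0=4-\chi''(z)+O(\varepsilon),\qquad\Psi^1=\frac{\chi''(g(z))}{\chi''(g(z))-1}+O(\varepsilon).$$

**Proof.** If the gradient of a function $h(s,z)$ vanishes along a bi-Lipschitz graph, and the chain rule applies there, then

$$h_{zz}=(ds/dz)^2h_{ss},\qquad h_{ss}h_{zz}=h_{sz}^2.\tag{3.8}$$

The mixed derivatives of $\Phi$ are continuous. Applying (3.8) to $\Phi-f^E$, in the variables $(y,z)$, gives the first assertion.

For inactive $z$, the gradient of $\Phi(s,H,z)-f^N$ vanishes at $s=a(z)$. So

$$\Phi_{zz}(a,H,z)=f^N_{zz}-\frac{(\Phi_{sz}-f^N_{sz})^2}{f^N_{ss}}=4-\chi''(z)+o(1),$$

and this expression is continuous. The value $m(z)$ is a convex combination of it and $w(z)$, in which $w(z)$ has the continuous weight $(H-\beta)/(H-\alpha_0)=p+o(1)$. This defines $\Psi^0$.

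For active $z$ we work in the strip

$$S=\{(s,z):s>a(z),\ z<\zeta(s)\},$$

where both differential equations in (b) and (c) hold. Differentiating them gives

$$Q_{zz}=\mathcal H_eP_{zz},\qquad P_{ss}=\mathcal K_eQ_{ss},\tag{3.9}$$

and

$$\begin{aligned}Q_s-(1+z)Q_{sz}&=\mathcal H_e\,\big(P_s-(1+z)P_{sz}\big)+\mathcal H_s,\\P_z+(4-s)P_{sz}&=\mathcal K_e\,\big(Q_z+(4-s)Q_{sz}\big)+\mathcal K_z.\end{aligned}$$

Since $\mathcal H_e,\mathcal K_e=o(1)$, the last two equations can be solved for $P_{sz}$ and $Q_{sz}$. The solutions are $C^1$ functions of $(s,z,P,Q,\nabla P,\nabla Q)$ with bounded derivatives. In $S$, therefore, the mixed derivatives agree with Lipschitz functions defined on all of $\Omega$, and $Q_{sz}=-1+o(1)$.

Differentiating once more and using (3.9), we obtain

$$\partial_zQ_{ss}=\gamma_1Q_{ss}+\gamma_2,\qquad\partial_sP_{zz}=\gamma_3P_{zz}+\gamma_4\qquad\text{in }S.\tag{3.10}$$

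The $\gamma_i$ are continuous on $\Omega$ and bounded independently of $\delta$. On almost every section $s=\text{const}$ of $S$, the values of $Q_{ss}$ at any two points, endpoints included, are thus related by an affine map $t\mapsto(1+o(1))t+o(1)$. Its coefficients depend continuously on the two points. The same holds for $P_{zz}$ on sections $z=\text{const}$.

The chain rule holds almost everywhere on the two boundary curves, with these endpoint values. Indeed, on a boundary curve $z=z(s)$ we can write locally

$$Q_s(s,z(s))=Q_s(s,z_0)+\int_{z_0}^{z(s)}Q_{sz}(s,t)\,dt$$

with $(s,z_0)\in S$, and differentiate, the integrand being Lipschitz. The same argument applies to $P_s$, $P_z$ and $Q_z$.

Let $z$ be active, and put $s=a(z)$ and $z'=g(z)$. We follow the path

$$(a(z'),z')\ \to\ (s,z')\ \to\ (s,z),$$

whose two legs are sections of $S$. The maps involved are bi-Lipschitz, so the following identities hold for almost every active $z$.

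At the first point, apply (3.8) to $\Phi-U$ at the level $y=\alpha_0(z')$, where $U_{ss}=0$. This gives

$$w(z')=U_{zz}=\frac{\beta-\alpha_0}{\beta-1}\,P_{zz},$$

and the factor is continuous and equal to $1+o(1)$. Equation (3.10) carries $P_{zz}$ to the second point.

At the second point, apply (3.8) to $h=Q-pP-(1-p)f^N$. By (3.9),

$$(1-p\mathcal K_e)Q_{ss}=(1-p)f^N_{ss}+\frac{h_{sz}^2}{-(1-p)f^N_{zz}-(p-\mathcal H_e)P_{zz}}.\tag{3.11}$$

Here $h_{sz}=1+O(\varepsilon)$ is continuous. Thus $Q_{ss}=-1+1/\chi''(z')+O(\varepsilon)$, and its derivative with respect to $P_{zz}$ lies between $cp$ and $Cp$. Equation (3.10) carries $Q_{ss}$ to the third point.

At the third point, apply (3.8) to $\Phi-U$ at the level $y=\beta$, where $U_{zz}=0$. This gives

$$m(z)=\frac{(\Phi_{sz}-U_{sz})^2}{-U_{ss}}=\frac{1+o(1)}{-Q_{ss}},$$

with a continuous numerator. The composition of these relations is $\Psi^1$. □

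**Proof of Theorem 2.** We prove (i) and (ii) for every $f$ with $\|f-f_1\|_{C^2(D)}<\delta^3$. Any polynomial sufficiently close to $f_1$ in $C^2(D)$ then serves as $f_0$.

Express both halves in the original coordinate $z$. Then $g_+(z)\ge z\ge g_-(z)$, and both maps are increasing and bi-Lipschitz. By Lemma 6(e), the active sets within $[-5\delta,5\delta]$ are $(z_*,z_+)$ for the first half and $(z_-,5\delta]$ for the second, where

$$z_*/\delta=O(\varepsilon),\qquad z_\pm/\delta=\pm4+O(\varepsilon).$$

Both maps send $\Lambda=(z_-,z_+)$ into itself. Within $\Lambda$, the only change between $\Psi^0$ and $\Psi^1$ occurs in the first half, at $z_*$.

The function $\Phi_{zz}$ is bilinear in $(x,y)$. Consider its values at the four points in Lemma 9, two from each half. Two of these values are $m_\pm$, and the other two are continuous. The four points lie on the arms of the rectangle at height $z$, within $o(1)$ of those used in Step 2 of Lemma 6. As there, the value at any point of the rectangle is a convex combination of the four, with positive continuous weights. In particular,

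$$w_\pm=\pi_{\pm,+}m_++\pi_{\pm,-}m_-+\text{a continuous function},\tag{3.12}$$

where the weights $\pi$ are positive and continuous, with sum at most $1$.

*One-sided limits exist.* Let $M<\infty$ be the supremum of the essential one-sided oscillations of $w_\pm$ at points of $\Lambda$. Lemma 9 and (3.12) give $M\le CpM$. Since $p$ is small, $M=0$. So $w_\pm$ and $m_\pm$ have essential one-sided limits throughout $\Lambda$. Let $j_\pm$ and $\ell_\pm$ be their respective jumps, right limit minus left limit.

*Jumps do not cancel.* Near $z_*$ we have $\chi_+''=\frac53$. Hence

$$\ell_+(z_*)=\tfrac52-\tfrac73+O(\varepsilon)>0.$$

In every other case, Lemma 9 gives

$$\ell_\pm(z)=\kappa_\pm(z)\,j_\pm(g_\pm(z)),\qquad cp\le\kappa_\pm(z)\le Cp.$$

By (3.12), $j_\pm=\pi_{\pm,+}\ell_++\pi_{\pm,-}\ell_-$. The supremum of the negative parts of $j_\pm$ is therefore at most $Cp$ times itself, and so it is zero. All jumps are nonnegative.

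Let $Z$ be the countable set of points of $\Lambda$ that some finite composition of $g_+$ and $g_-$ sends to $z_*$. Induction on the length of the composition shows that at each point of $Z$, at least one of $\ell_\pm$ and both of $j_\pm$ are strictly positive.

*The set $Z$ is dense in an interval.* Put $z_1=g_-^{-1}(z_*)=\delta(1+O(\varepsilon))$ and $\Lambda_0=(z_*,z_1)$. By Lemma 6(e), $g_+$ maps $\Lambda_0$ into $(z_*,1.6\delta)$ with slope $\frac32+O(\varepsilon)$. Likewise $g_-$ maps $(z_1,1.6\delta)$ into $\Lambda_0$ with slope $1+O(\varepsilon)$.

Suppose an open interval in $\Lambda_0$ misses $Z$. Its image under $g_+$ also misses $Z$, and in particular misses $z_1$. Applying $g_-$ if necessary, we obtain an interval in $\Lambda_0$ that misses $Z$ and is at least $1.4$ times as long as the first. This cannot be repeated indefinitely. Hence $Z$ is dense in $\Lambda_0$.

For (i), take $O=(-\frac12,\frac12)^2\times(\frac14\delta,\frac34\delta)$. By Lemma 8, $v_{zz}=\Phi_{zz}$ on $O$. For fixed $(x,y)$, this function has a representation like (3.12), so it has a positive jump at each height in $Z$. Since $v_z$ is Lipschitz, its one-sided derivatives are the one-sided essential limits of $v_{zz}$. This proves (i).

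For (ii), choose a small open rectangle in $S\cap\Delta$, in the first half, on which $\zeta(s)\in\Lambda_0$. One exists near the section $s=a(\delta/2)$. The graph of $\alpha$ over this rectangle has a neighborhood contained in $\Sigma$, with piece 2 above the graph and piece 4 below. The stated concavity properties follow from (a), (3.5) and the analogue of (3.7).

By (3.10) and (3.11), for each fixed $z$, $Q_{ss}(s,z)$ is a continuous function of $s$ and $w_+(\zeta(s))$, strictly increasing in the latter. It therefore jumps at every $s$ with $\zeta(s)\in Z$. Finally, $\alpha$ is a $C^1$ function of $(L_EQ,z)$ with nonzero derivative in the first argument, and $(L_EQ)_s=(4-s)Q_{ss}$. So $\alpha(\cdot,z)$ has a corner at each point of this dense set. □

## References

[1] Araujo, A. (1991). The once but not twice differentiability of the policy function. *Econometrica* **59** 1383–1393.

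[2] Ball, J. M., Kirchheim, B. and Kristensen, J. (2000). Regularity of quasiconvex envelopes. *Calc. Var. Partial Differential Equations* **11** 333–359.

[3] Bedford, E. and Taylor, B. A. (1976). The Dirichlet problem for a complex Monge–Ampère equation. *Invent. Math.* **37** 1–44.

[4] Boldrin, M. and Montrucchio, L. (1986). On the indeterminacy of capital accumulation paths. *J. Econom. Theory* **40** 26–39.

[5] Bony, J.-M. (1967). Principe du maximum dans les espaces de Sobolev. *C. R. Acad. Sci. Paris Sér. A* **265** 333–336.

[6] Cairoli, R. and Dalang, R. C. (1995). Optimal switching between two random walks. *Ann. Probab.* **23** 1982–2013.

[7] Carroll, C. D. and Kimball, M. S. (2001). Liquidity constraints and precautionary saving. NBER Working Paper 8496.

[8] Christensen, S. and Fischer, S. (2020). Note on the (non-)smoothness of discrete time value functions in optimal stopping. *Electron. Commun. Probab.* **25**, no. 59.

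[9] Fernández-Real, X. (2026). Bellman equations with sub-Lipschitz Hessians. arXiv:2607.11618.

[10] Kurtz, T. G. (1980). The optional sampling theorem for martingales indexed by directed sets. *Ann. Probab.* **8** 675–681.

[11] Mandelbaum, A., Shepp, L. A. and Vanderbei, R. J. (1990). Optimal switching between a pair of Brownian motions. *Ann. Probab.* **18** 1010–1033.

[12] Oberman, A. M. and Silvestre, L. (2011). The Dirichlet problem for the convex envelope. *Trans. Amer. Math. Soc.* **363** 5871–5886.

[13] Tartar, L. (1993). Some remarks on separately convex functions. In *Microstructure and Phase Transition* 191–204. Springer, New York.

[14] Vanderbei, R. J. (1992). Optimal switching among several Brownian motions. *SIAM J. Control Optim.* **30** 1150–1162.

[15] Zhou, W. (2013). Interior regularity of fully nonlinear degenerate elliptic equations, I: Bellman equations with constant coefficients. arXiv:1302.7062.
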